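# Server Allocation with Delayed State Observation: How Much Separation of the Indices Is Necessary

Claude

*Autonomous unpublished manuscript*

***Abstract*—A single server is shared by parallel queues with convex holding costs and learns their backlogs one frame late. Ehsan and Liu showed that a myopic index selects an optimal queue when the indices are sufficiently separated. We determine how far such conditions can be weakened, for the infinite horizon discounted problem with one slot per frame and an arbitrary number of queues. For Bernoulli arrivals and costs with growth parameter at most $\gamma<1$, their condition holds once the largest index exceeds the others by the factor $1/(1-\gamma)$. We prove that no index that depends only on its own queue and scales with the holding cost admits a smaller uniform factor. For general convex costs, no such index admits any finite factor, however small the positive limit on the load. We also allow each queue separate lower and upper indices. Every valid test of this kind that includes the Ehsan–Liu condition is contained in one explicit test. It compares Whittle's index of the queue to be served with the marginal cost each competitor would incur if never served again. This test is itself valid, and hence the strongest, when every competitor has a positive known backlog or Bernoulli arrivals.**

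***Index Terms*—Server allocation, delayed state observation, index policy, sufficient separation, lower bound, Whittle index.**

## I. INTRODUCTION

A scheduler that assigns the slots of a satellite uplink works from backlog reports that are already old. It knows that certain packets are waiting, and it can only estimate how many have arrived since the last report. If the queues also differ in their arrival laws and holding costs, the best assignment depends on all of them jointly. One would nevertheless like to decide by comparing a few numbers, each computed from a single queue. This paper asks how much can be certified in that way.

Without delay and with linear costs, the $c\mu$ rule shows that one number per queue is enough [1]. For queues with random connectivity, Lott and Teneketzis [2] proved that an index rule is optimal when the indices are far enough apart. Ehsan and Liu brought this idea to delayed observations. In [3] they treated linear costs and Bernoulli arrivals. They showed that no separation is needed while all known backlogs are positive, gave an example in which their rule fails without separation, and examined Whittle's index [4]. In [5] they treated convex costs and general arrivals, by comparing a lower bound on the reward of serving one queue with upper bounds on the rewards of serving the others. The survey [6] places these results in the restless bandit literature.

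For queues without delay, Whittle's index under convex costs was computed in [7], [8], and related indices were studied in [9]. An optimality result among non-decreasing index policies, for two classes with age-dependent costs, appears in [10]. In other models it is known that no optimal index exists [11], [12]. Such a statement does not say how much separation an index needs. We know of no earlier lower bound on this quantity that holds for all indices.

We give two such bounds, both for the infinite horizon problem with discount factor $\beta$ and one slot per frame.

The first concerns tests with a lower and an upper index per queue, which is the general form of the condition in [5]. Among valid tests that include that condition, none can go beyond $W_i\ge U_j$. Here $W_i$ is Whittle's index and $U_j$ is the marginal cost of a queue that is never served again (Theorem 2). Conversely, this inequality is sufficient whenever the competitor $j$ has a positive known backlog or Bernoulli arrivals (Theorem 1). With Bernoulli arrivals, this identifies the strongest such test in every state.

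The second concerns a single index with a multiplicative margin. For Bernoulli arrivals and costs with growth parameter $\gamma$, where $\gamma=\beta$ for linear costs, the uniform factor implied by [5] is $1/(1-\gamma)$. We show that this is exactly optimal among all indices that scale with the cost (Theorem 3). If the load is limited to one, a factor of $(1-o(1))\sqrt{2/(1-\gamma)}$ is still necessary as $\gamma\uparrow1$. Without a growth restriction, no finite factor works at any positive load (Theorem 4).

The constructions use many queues that are almost always empty but very costly when occupied. Each looks harmless to a test that examines it alone, while together they take a prescribed share of the future slots.

Section II gives the model. Section III identifies the strongest test, and Section IV evaluates it for Bernoulli and Poisson arrivals. Section V treats arbitrary indices, and Section VI concludes.

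## II. PROBLEM FORMULATION AND ASSUMPTIONS

### A. Problem Formulation

We use the model of [5], with the arrival subscripts shifted by one. At each time $t=0,1,\dots$ one of finitely many queues receives the slot. Let $x_{k,t}\in\{0,1\}$ indicate whether queue $k$ receives it. The *known backlog* of queue $k$, called simply its backlog below, evolves as

$$d_{k,t+1}=[d_{k,t}+a_{k,t}-x_{k,t}]^+,\qquad d_{k,0}=d_k .$$

The decision at time $t$ is based on the $\sigma$-field $\mathcal F_t$ generated by all arrivals $a_{k,s}$ with $s<t$. Thus $a_{k,t}$ counts packets that are present but not yet reported. If $c_k$ is the holding cost and $\hat c_k(n)=E\,c_k(n+a_{k,0})$, the objective is to minimize

$$E\sum_{t\ge1}\beta^{t-1}\sum_k\hat c_k(d_{k,t}),\qquad 0<\beta<1 .$$

### B. Assumptions

1) Arrivals are independent across queues and i.i.d. over time, with finite means $\lambda_k$.
2) Each $c_k$ is non-negative, non-decreasing and convex.
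3) With $A_{k,t}=a_{k,0}+\dots+a_{k,t-1}$, we have $\sum_t\beta^tE\,\hat c_k(n+A_{k,t})<\infty$ for every $n$.

Every policy then has finite cost. Since costs are non-negative and there are finitely many actions, a stationary optimal policy exists [13]. We fix one for each system.

### C. Notations

A *queue* means an arrival law, a cost function and a current backlog. Queue subscripts are omitted when only one queue is involved. A queue is *Bernoulli* if $a_t\in\{0,1\}$, and then $p=P(a_t=1)\in[0,1]$. It is *regular* if it is Bernoulli or has $d\ge1$. A cost is *linear* if $c(n)=vn$ with $v>0$. The *load* of a system is $\sum_k\lambda_k$.

$\delta(n)=\hat c(n)-\hat c([n-1]^+)$: the marginal cost. It is non-negative and non-decreasing.

$I=E\,\delta(d+a_0)$: the myopic index of [5].

$\pi_k$, $Q_k$: the policy that serves $k$ at time 0 and then follows the stationary optimal policy, and its cost. Serving $i$ is optimal if $Q_i=\min_kQ_k$. For comparisons we also use $\pi_\emptyset$ and $Q_\emptyset$, where slot 0 is left unused.

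$h(\tau)=(1-\beta^\tau)/(1-\beta)$, with $\beta^\infty=0$. Note that $h(\tau)\ge1$ for $\tau\ge1$.

$z(v,n)$: the queue with linear cost of slope $v$, backlog $n\ge1$ and no arrivals. The queue $z(v,\infty)$ has the same cost, backlog 1 and exactly one arrival per frame.

$b_{m,r}$: the Bernoulli queue with backlog 0, $p=r/m$ and linear cost of slope $\sqrt m$.

## III. THE STRONGEST SEPARATION TEST

We first define a family of indices and derive a sufficient condition from two of its members. We then show that the condition cannot be weakened.

### A. A Sufficient Condition

*Definition 1:* Given a queue, let $\eta_0,\eta_1,\dots$ be i.i.d. in $\{0,1,\dots,\infty\}$ and independent of its arrivals. Put $Y_0=Z_0=0$ and

$$Z_{t+1}=[Z_t-1]^++\eta_t,\qquad Y_{t+1}=Y_t-\mathbf 1\{Z_t=0,\,Y_t>0\}+a_t .$$

Define

$$f_t=\delta(d+Y_t)\,\mathbf 1\{d+Y_s\ge1\text{ for }1\le s\le t\},\qquad G(\eta)=(1-\beta)\sum_{t\ge1}\beta^{t-1}Ef_t. \tag{1}$$

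Write $G^r$ when $\eta_t$ is Poisson with mean $r$, and $G^\infty$ when $\eta_t\equiv\infty$. Set $W=G^0$ and $U=G^\infty$.

Here $Z$ is interfering traffic with absolute priority, and $Y$ counts the queue's packets above the level $d$. Under infinite interference $Y_t=A_t$, so

$$U=(1-\beta)\sum_{t\ge1}\beta^{t-1}E\big[\delta(d+A_t)\mathbf 1\{d+a_0\ge1\}\big]. \tag{2}$$

Let $\bar U$ denote (2) without the indicator. It is non-decreasing in $d$ and equals $U$ when $d\ge1$. A linear cost gives $U=I$, and if also $d\ge1$ then $W=U=v$.

We have $f_t\le\delta(d+A_t)$, and $f_t$ depends on $\eta$ only through $\min(\eta_s,t)$ for $s<t$. By dominated convergence, $G$ is continuous in the law of $\eta$. In particular $G^r\to U$ as $r\to\infty$.

The next two lemmas bound the two sides of an interchange. The technique is that of [1] and of the interchange proofs of Gittins' theorem. Lemma 2 rests on the familiar fact that the Gittins index of an improving arm is attained by never stopping [14]. When a service is moved, all other service times of that queue are kept fixed on each sample path.

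*Lemma 1:* Let $\pi$ not serve $i$ at time 0. Let $\eta$ be as in Definition 1, with $(a_{i,t},\eta_t)$ measurable with respect to $\mathcal F_{t+1}$ and independent of $\mathcal F_t$. Let $T$ be a stopping time such that $\pi$ does not serve $i$ when $1\le t<T$ and $Z_t>0$.

If $d_i\ge1$, let $\tau$ be the first time at which $\pi$ serves $i$ with $d_{i,t}=d_i$. If $d_i=0$, let $\tau=\infty$. Move the service at $\tau$ to time 0, or add a service at time 0 if $\tau=\infty$. Then the expected cost of queue $i$ falls by at least

$$G_i(\eta)\,Eh(\tau)-E\sum_{t>T}\beta^{t-1}\delta_i(d_i+A_{i,t}). \tag{3}$$

*Lemma 2:* Let $\pi$ serve $j$ at time 0, and let $\tau\ge1$ be a stopping time at which $\pi$ does not serve $j$. Move the service at time 0 to $\tau$, dropping it if $\tau=\infty$. Then the expected cost of queue $j$ rises by at most $\bar U_j\,Eh(\tau)$. One may replace $\bar U_j$ by $U_j$ if $\tau\equiv\infty$, or if $j$ is Bernoulli with $d_j=0$ and $\tau$ does not depend on $a_{j,0}$.

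Both lemmas are proved in Appendix A.

*Theorem 1:* Let $i\ne j$ be two queues in any system.

i) If $W_i\ge\bar U_j$, then $Q_j-Q_i\ge W_i-\bar U_j$.

ii) If $j$ is regular or $d_i=0$, the same holds with $U_j$ in place of $\bar U_j$.

In particular, serving $i$ is optimal if every other queue $j$ is regular and satisfies $W_i\ge U_j$.

*Proof:* Apply Lemma 1 to $\pi_j$ with $\eta\equiv0$ and $T=\infty$. Consider the policy that serves $i$ at time 0, serves $j$ at $\tau$, and otherwise repeats the decisions of $\pi_j$. It is feasible, since those decisions are functions of past arrivals. Only queues $i$ and $j$ are affected, so Lemmas 1 and 2 give

$$Q_j-Q_i\ge(W_i-\bar U_j)\,Eh(\tau).$$

This proves i). For ii), if $d_j\ge1$ then $\bar U_j=U_j$, and if $d_i=0$ then $\tau\equiv\infty$. If $j$ is Bernoulli with $d_j=0$, then $d_{j,1}=0$ under $\pi_j$ for either value of $a_{j,0}$, so $\tau$ does not depend on $a_{j,0}$. ■

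### B. The Converse

*Definition 2:* Let $\mathcal C$ be a class of queues that contains all Bernoulli queues with linear cost. A *separation test* is a pair of functions $L,H:\mathcal C\to[0,\infty]$. Queue $i$ *clears* queue $j$ if $L(i)\ge H(j)$.

The test is *sound at load* $\rho\in(0,\infty]$ if, in every system of queues from $\mathcal C$ with load at most $\rho$, it is optimal to serve any queue that clears all the others.

The test is *calibrated* if, for all $v$ and finite $n$, the queue $z(v,n)$ clears every Bernoulli queue $j$ with linear cost and $I_j\le v(1-\beta^n)$.

*Remark 1:* Theorem 1 of [5], with the bounds in Lemmas 2 and 3 of that paper, is a calibrated test. Its lower bound for $z(v,n)$ is $v(1-\beta^n)/(1-\beta)$, and its expected upper bound for a queue with linear cost is $I_j/(1-\beta)$. Hence every test that clears at least the pairs cleared in [5] is calibrated. We impose no formula or normalization on $L$ and $H$.

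The following two lemmas supply the counterexamples. They are proved in Appendix B.

*Lemma 3:* Consider the system consisting of a queue $i$ and $z=z(v,n)$, where $n\le\infty$. If $v-W_i>v\beta^n/(1-\beta)$, then $Q_z<Q_i$.

*Lemma 4:* Fix a queue $j$, a finite $r\ge0$ and $0<v<G_j^r$. There is an $m_0$ such that, for $m\ge m_0$, the following hold in every system containing $j$ and $m$ copies of $b_{m,r}$.

i) $Q_j<Q_z$ for any further queue $z=z(v,n)$ in the system.

ii) If $d_j=0$, then $Q_\emptyset-Q_j>v/(1-\beta)$.

*Remark 2:* The queue $z(v,\infty)$ acts as a subsidy of $v/(1-\beta)$ for every slot not given to $i$. By Theorem 1 and Lemma 3, serving $i$ against it is optimal exactly when $v\le W_i$. Thus $W$ is Whittle's index multiplied by $1-\beta$. Its form is the counterpart of the formulas in [7], [8].

*Theorem 2:* Suppose a calibrated test is sound at load $\rho$, and $\lambda_i,\lambda_j\le\rho$. If $i$ clears $j$, then

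$$W_i\ge G_j^{\,\rho-\lambda_j}. \tag{4}$$

For $\rho=\infty$ this reads $W_i\ge U_j$.

*Proof:* Suppose (4) fails. Choose a finite $r\le\rho-\lambda_j$ and numbers $v',v$ with $W_i<v'<v<G_j^r$. Take a finite $n$ so large that $v(1-\beta^n)\ge v'$ and $v'-W_i>v'\beta^n/(1-\beta)$. Put $z=z(v,n)$ and $z'=z(v',n)$.

By Lemma 3 and soundness, $i$ does not clear $z'$. By calibration, $z$ clears $z'$. Therefore

$$L(z)\ge H(z')>L(i)\ge H(j),$$

and $z$ clears $j$. (This step is the standard exchange property of interval orders [15].)

The myopic index of $b_{m,r}$ is $r/\sqrt m$, so $z$ also clears $b_{m,r}$ for large $m$. The system consisting of $z$, $j$ and $m$ copies of $b_{m,r}$ has load $\lambda_j+r\le\rho$. Soundness makes it optimal to serve $z$ there, which contradicts Lemma 4 i). ■

*Corollary 1:* On the class of regular queues, $(W,U)$ is calibrated and sound at load $\infty$. It clears every pair cleared by any other test with these two properties. The same holds on the class of Bernoulli queues.

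*Proof:* Calibration follows from $W=v$ for $z(v,n)$ and $U=I$ for linear costs. The rest is Theorems 1 and 2. ■

## IV. THE BOUNDS IN SPECIFIC SCENARIOS

### A. Bernoulli Arrivals

Without interference $Y_t=a_{t-1}$, so (1) gives

$$W=I\ \text{ if } d\ge1,\qquad W=\frac{1-\beta}{1-\beta p}\,I\ \text{ if } d=0. \tag{5}$$

Suppose $\delta(n+1)\le(1+\alpha)\delta(n)$ for $n\ge1$, and $\gamma=\beta(1+p\alpha)<1$. Then (2) gives

$$U\le\frac{1-\beta}{1-\gamma}\,I, \tag{6}$$

with equality if $\delta(n+1)=(1+\alpha)\delta(n)$ for all $n\ge1$.

For such geometric marginal costs, which include linear costs, the condition of [5, Theorem 7] is

$$\frac{I_i}{1-\beta p_i}\ge\frac{I_j}{1-\gamma_j}.$$

By Corollary 1, this is already the strongest condition when $d_i=0$. When $d_i\ge1$, the denominator $1-\beta p_i$ can be lowered to $1-\beta$ and no further.

### B. Poisson Arrivals

Let the arrivals be Poisson with mean $\lambda$ and let $c(n)=vn^2$. Then $\delta(n)=v(2n+2\lambda-1)$ for $n\ge1$.

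Both $Z$ and $Y+Z$ follow the recursion $K_{t+1}=[K_t-1]^++\text{Poisson}(x)$ from $K_0=0$, with $x=r$ and $x=\lambda+r$ respectively. The first return time $\nu$ of $K$ to zero is distributed as one plus a sum of $\text{Poisson}(x)$ independent copies of itself. Hence, for $0<\theta<1$, the number $\zeta(\theta,x)=E\theta^\nu$ is the unique root in $[0,1]$ of

$$\zeta=\theta e^{-x(1-\zeta)}. \tag{7}$$

It is continuous in $x$ and tends to $\zeta(\theta,\infty):=0$. Summation by parts gives

$$\mu(x):=(1-\beta)\sum_{t\ge1}\beta^{t-1}EK_t=\sum_{t\ge0}\beta^t\big(x-1+P(K_t=0)\big)=\frac{x-1}{1-\beta}+\frac1{1-\zeta(\beta,x)} .$$

For $d\ge1$ we obtain

$$G^r=v\big(2d+2\lambda-1+2\mu(\lambda+r)-2\mu(r)\big),\qquad U=v\Big(2d+2\lambda-1+\frac{2\lambda}{1-\beta}\Big).$$

Measured in packets, the gap $G^{\rho-\lambda}-W$ forced by Theorem 2 is $\mu(\rho)-\mu(\rho-\lambda)-\mu(\lambda)$. For $x<1$, expanding (7) gives $\mu(x)\to x(2-x)/(2(1-x))$ as $\beta\uparrow1$. For fixed $\lambda>0$, the limiting gap therefore grows like $1/(2(1-\rho))$ as $\rho\uparrow1$.

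*Example 1:* Take the parameters of [5, Example 2]: $\lambda_1=0.5$, $\lambda_2=0.3$, $v_1=1$, $v_2=2$ and $\beta=0.8$. For $d_1,d_2\ge1$,

$$W_1\approx2d_1+1.30,\quad U_1=2d_1+5,\quad W_2\approx4d_2+0.58,\quad U_2=4d_2+5.2 .$$

Queue 1 is optimal when $d_1-2d_2\ge2$, and queue 2 is optimal when $d_1-2d_2\le-3$. No calibrated test that is sound at load $\infty$ decides a state on the four remaining lines. By comparison, the explicit condition in [5, Theorem 9] needs an index ratio above $3.4$ and leaves a whole cone undecided.

## V. SEPARATION REQUIRED BY AN ARBITRARY INDEX

We now ask whether some other single index could work with a smaller multiplicative margin. Calibration is not assumed in this section, and all queues are Bernoulli.

*Definition 3:* An *index* on $\mathcal C$ is a function $J:\mathcal C\to[0,\infty)$ such that multiplying the holding cost by $s>0$ multiplies $J$ by $s$. It *has factor* $\sigma>0$ *at load* $\rho$ if the test $(J,\sigma J)$ is sound at load $\rho$.

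The myopic index and Whittle's index are examples, and $J$ may depend on $\beta$, $\rho$ and $\mathcal C$. Some scaling rule is needed, since otherwise replacing $J$ by $\sqrt J$ would replace $\sigma$ by $\sqrt\sigma$. We use soundness in the following form, for systems of load at most $\rho$:

$$\text{serving } i \text{ is not optimal}\ \Longrightarrow\ J(i)<\sigma\max_{j\ne i}J(j). \tag{8}$$

*Lemma 5:* Let $J$ have factor $\sigma$ at load $\rho$, and put $\kappa=J(z(1,1))$. Then $\kappa>0$, and every Bernoulli queue $k\in\mathcal C$ with $\lambda_k\le\rho$ satisfies

$$\kappa W_k/\sigma\le J(k)\le\sigma\kappa U_k .$$

In particular, $J(b_{m,r})\to0$ as $m\to\infty$.

*Proof:* By Theorem 1, serving $z(1,1)$ is not optimal against $z(2,1)$. Thus $\kappa<2\sigma\kappa$, and $\kappa>0$. Now pair $k$ with $z(v,1)$. Theorem 1 and (8) give $\kappa v<\sigma J(k)$ when $v<W_k$, and $J(k)<\sigma\kappa v$ when $v>U_k$. Finally, $U=r/\sqrt m$ for $b_{m,r}$. ■

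For $\beta\le\gamma<1$, let $\mathcal C_\gamma$ consist of the Bernoulli queues for which $\delta(1)>0$, the sequence $\alpha(n)=\delta(n+1)/\delta(n)-1$ is non-increasing in $n\ge1$, and $\beta(1+p\alpha(1))\le\gamma$. These queues satisfy the growth assumption of [5].

The proof of the next theorem uses the following members of $\mathcal C_\gamma$. For $0<p\le1$, let $e_p$ have backlog 0, arrival probability $p$ and

$$\delta(n)=p^{-1}(1+\alpha)^{n-1}\quad(n\ge1),\qquad \alpha=(\gamma/\beta-1)/p .$$

This marginal cost arises from $c(0)=0$ and $c(n)-c(n-1)=\delta(n)/(1+p\alpha)$. Every $e_p$ has $I=1$, so $W\ge1-\beta$ by (5). Write $s\,e_p$ for the same queue with its cost multiplied by $s$.

*Lemma 6:* Consider the system consisting of $k=s\,e_q$, $e_p$ and $m$ copies of $b_{m,r}$. There is a finite $C$, independent of $q$, such that

$$Q_\emptyset-Q_k\le\frac{s}{1-\beta q}+qC .$$

The proof is in Appendix C.

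*Theorem 3:* If an index on $\mathcal C_\gamma$ has factor $\sigma$ at load $\rho\in(0,\infty]$, then

$$\sigma\ge\frac{1-\zeta(\gamma,\rho)}{1-\gamma}. \tag{9}$$

At load $\infty$, the smallest factor over all indices is exactly $1/(1-\gamma)$, and the myopic index attains it. For $\gamma=\beta$, both statements also hold on the class of Bernoulli queues with linear cost.

*Proof:* By (5) and (6), $I_i\ge I_j/(1-\gamma)$ implies $W_i\ge U_j$. So the myopic index has factor $1/(1-\gamma)$, as already follows from [5, Theorem 7].

For the lower bound, fix $0<r<\rho$ and put $s_r=(1-\zeta(\gamma,r))/(1-\gamma)$. Fix $0<s<s'<s_r$, and take any $p\in(0,1]$ with $2p+r\le\rho$.

We first bound $G^r$ for $e_p$. Let $\nu$ be the first $t\ge1$ with $Z_t=0$. On the event $\{a_0=1,\ t\le\nu\}$ we have $Y_u=A_u\ge1$ for $1\le u\le t$. Since $\nu$ is independent of the arrivals of $e_p$,

$$Ef_t\ge P(\nu\ge t)\,(1+p\alpha)^{t-1}.$$

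As $\beta(1+p\alpha)=\gamma$, it follows that

$$G^r\ge(1-\beta)\sum_{t\ge1}\gamma^{t-1}P(\nu\ge t)=(1-\beta)s_r .$$

Lemma 5 gives $J(e_p)\ge\kappa(1-\beta)/\sigma>0$. Choose $m$ so large that $J(b_{m,r})\le J(e_p)$ and Lemma 4 ii) applies to $e_p$ with $v=(1-\beta)s'$.

For $q\le p$, the system of Lemma 6 has load at most $\rho$. For all sufficiently small $q$ it satisfies

$$Q_\emptyset-Q_k<s'<Q_\emptyset-Q_{e_p}.$$

So serving $k=s\,e_q$ is not optimal, and (8) gives

$$s\,J(e_q)<\sigma J(e_p)\quad\text{for all sufficiently small } q. \tag{10}$$

Let $\ell=\liminf_{q\downarrow0}J(e_q)$. It is positive by Lemma 5 and finite by (10). Moreover, (10) gives $s\ell\le\sigma J(e_p)$ for every small $p$. Taking the lower limit as $p\downarrow0$ yields $s\ell\le\sigma\ell$, so $\sigma\ge s$. Let $s\uparrow s_r$ and then $r\uparrow\rho$ to obtain (9).

When $\gamma=\beta$, every queue used has linear cost. ■

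*Remark 3:* As $\gamma\uparrow1$, the right side of (9) tends to $1/(1-\rho)$ if $\rho<1$. It is asymptotic to $\sqrt{2/(1-\gamma)}$ if $\rho=1$, and of order $1/(1-\gamma)$ if $\rho>1$. All three statements follow from (7).

The growth restriction cannot be removed, even in light traffic.

*Theorem 4:* Let $\mathcal C$ be the class of Bernoulli queues whose cost is linear, or convex and piecewise linear with one breakpoint. For every $\beta\in(0,1)$ and $\rho>0$, no index on $\mathcal C$ has a finite factor at load $\rho$.

*Proof:* Suppose $J$ has factor $\sigma$. Choose $p\in(0,1]$ and a finite $r>0$ with $p+r\le\rho$. Let $j_B$ have backlog 1, arrival probability $p$ and cost $c(n)=n+B[n-3]^+$. Then $\delta(1)=\delta(2)=1$ and $\delta(3)=1+pB$.

By (5), $W=1$ for every $B$. Fix $n$ with $2\beta^n<1-\beta$. Lemma 3 and (8) give $J(j_B)<\sigma J(z(2,n))$, a bound independent of $B$.

Under interference of rate $r$ we have $P(Y_2=2)=p^2(1-e^{-r})$, so

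$$G^r_{j_B}\ge(1-\beta)\beta p^3(1-e^{-r})B .$$

Put $v=G^r_{j_B}/2$ and consider the system consisting of $z(v,1)$, $j_B$ and $m$ copies of $b_{m,r}$. For large $m$, Lemma 4 i) and (8) give $\kappa v<\sigma\max\{J(j_B),J(b_{m,r})\}$. Letting $m\to\infty$ gives $\kappa v\le\sigma J(j_B)$. Hence $J(j_B)\to\infty$ as $B\to\infty$, a contradiction. ■

## VI. DISCUSSION AND CONCLUSION

With no limit on the load, the method of sufficient separation has an exact boundary for regular queues. A calibrated test can raise the lower bound to Whittle's index and no higher. It cannot bring the upper bound below the cost of never serving the competitor again. For Bernoulli queues in $\mathcal C_\gamma$, no change of index improves the uniform factor of [5].

The converse results use systems with arbitrarily many queues. They do not apply to tests that exploit a bound on the number of queues, or joint features such as two queues having identical parameters.

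Two gaps remain. First, Theorem 2 covers a competitor that has backlog zero and can receive several packets in a frame. For such a competitor and $d_i\ge1$, Theorem 1 proves sufficiency only with $\bar U_j$ in place of $U_j$. Second, we have not shown that (4) and (9) are attained at finite load. Finite horizons and frames with several slots are not treated.

## APPENDIX - A

We repeatedly use one inequality. Let $g_t\ge0$ be random variables with $w=(1-\beta)\sum_{t\ge1}\beta^{t-1}Eg_t<\infty$, and let $\tau\ge1$ be a stopping time. Suppose that on $\{\tau<\infty\}$,

$$E\Big[\sum_{s\ge1}\beta^{s-1}g_{\tau+s}\,\Big|\,\mathcal F_\tau\Big]\ge\frac{w}{1-\beta}.$$

Subtracting the tail from the full sum gives

$$E\sum_{t=1}^{\tau}\beta^{t-1}g_t\le w\,Eh(\tau). \tag{A-1}$$

Equality in the hypothesis gives equality in (A-1).

Below, $D_t$ and $D'_t$ denote the backlog of the queue in question before and after its service is moved.

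*Proof of Lemma 1:* Up to time $\tau$ we have $D'_t\le D_t$, and $D'_t=D_t-1$ as long as $D_1,\dots,D_t\ge1$. If $d\ge1$, the definition of $\tau$ gives $D_t\ge d$ for $t\le\tau$, so the two backlogs agree from $\tau+1$ on. The change therefore never increases the cost at any time.

We claim that $D_t\ge d+Y_t$ for $1\le t\le\min(\tau,T)$, as long as the indicator in (1) equals one. There is equality at $t=1$. In a step from $t<\min(\tau,T)$, the inequality could be lost only if $D_t=d+Y_t$ and $\pi$ serves the queue. In that case $Z_t=0$, because $t<T$. Also $Y_t>0$: this follows from $t<\tau$ if $d\ge1$, and from the indicator if $d=0$. So $Y$ is served too, which proves the claim. Hence the saving at each time $t\le\min(\tau,T)$ is at least $f_t$.

Let $\tau'=\tau$ if $\tau<T$, and $\tau'=\infty$ otherwise. If $\tau'$ is finite, then $d\ge1$, $Z_{\tau'}=0$ and, by the claim, $Y_{\tau'}=0$. The process $(Y,Z)$ thus restarts at $\tau'$, and (A-1) holds with equality:

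$$E\sum_{t=1}^{\tau'}\beta^{t-1}f_t=G(\eta)\,Eh(\tau')\ge G(\eta)\,Eh(\tau).$$

Every $t\le\tau'$ satisfies either $t\le\min(\tau,T)$ or $t>T$. Since $f_t\le\delta(d+A_t)$, the bound (3) follows. ■

*Proof of Lemma 2:* For $t\le\tau$ we have $D_t\le D'_t\le D_t+1$ and $D'_t\le d+A_t$. For $t>\tau$ we have $D'_t\le D_t$. The added cost at a time $t\le\tau$ is therefore at most $\delta(d+A_t)$, and it is zero if $d+a_0=0$. No cost is added after $\tau$. This already settles the case $\tau\equiv\infty$.

In general, take $g_t=\delta(d+A_t)$. Then $g_{\tau+s}\ge\delta(d+A_{\tau+s}-A_\tau)$, and the right side is independent of $\mathcal F_\tau$ and has the law of $g_s$. So (A-1) applies with $w=\bar U$.

In the Bernoulli case with $d=0$, the added cost at $t\le\tau$ is at most $a_0g_t$, where now $g_t=\delta(1+a_1+\dots+a_{t-1})$. The variable $a_0$ is independent of $\tau$ and the sequence $(g_t)$ jointly. Also $g_{\tau+s}\ge\delta(1+a_\tau+\dots+a_{\tau+s-2})$, which is independent of $\mathcal F_\tau$ and has the law of $g_s$. By (A-1) the expected added cost is at most $p\,w\,Eh(\tau)$, and $pw=U$ by (2). ■

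## APPENDIX - B

*Proof of Lemma 3:* Use Definition 1 for queue $i$ with $\eta\equiv0$. Let $\tau_0$ be the first time at which $\pi_i$ serves $z$. Set $\tau=\tau_0$ if $\tau_0<\infty$ and $d+Y_s\ge1$ for all $1\le s\le\tau_0$. Otherwise set $\tau=\infty$. Modify $\pi_i$ by serving $z$ at time 0 and $i$ at time $\tau$.

On $z$ the change never adds cost. If $\tau$ is finite, it saves $v$ at each of the times $1,\dots,\tau$. Otherwise it saves $v$ at least at the times $1,\dots,n$. The expected saving is thus at least $v\,Eh(\tau)-v\beta^n/(1-\beta)$.

On $i$ we have $D_t\le D'_t\le D_t+1$ up to time $\tau$, and $D'_t\le D_t$ afterwards. Both policies serve $i$ at times $1,\dots,\tau_0-1$, so $D'_t\le d+Y_t$ for $1\le t\le\tau_0$. If $d+Y_s=0$ at one of these times, both backlogs are zero then and agree forever. Hence the added cost is at most $f_t$ for $t\le\tau$, and no cost is added later.

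On $\{\tau<\infty\}$ the indicator in (1) equals one at time $\tau$. From then on, $Y$ dominates a copy restarted at zero and driven by the same arrivals. So (A-1) bounds the expected added cost by $W_i\,Eh(\tau)$. Consequently

$$Q_i-Q_z\ge(v-W_i)\,Eh(\tau)-\frac{v\beta^n}{1-\beta}>0 .\qquad■$$

*Proof of Lemma 4:* Let $\pi$ be $\pi_z$ for part i) and $\pi_\emptyset$ for part ii). At each time $t$, choose by a fixed rule $m-1$ copies of $b_{m,r}$ that $\pi$ does not serve at that time. Let $\eta_t$ be their total arrivals at time $t$. The choice is $\mathcal F_t$-measurable. Hence, given $\mathcal F_t$, the variable $\eta_t$ is Binomial$(m-1,r/m)$ and independent of $a_{j,t}$.

A service removes at most one packet from the existing backlog of the $m$ copies, and none of the $\eta_t$ new packets. By induction, their total backlog is at least $Z_t$.

Let $T$ be the first $t$ at which $\bar U_j$, evaluated at backlog $d_j+A_{j,t}$, is at least $\sqrt m$. Suppose $1\le t<T$ and $Z_t>0$. Then some copy has positive backlog and hence $W=\sqrt m$. This exceeds the current value of $\bar U_j$, since $d_{j,t}\le d_j+A_{j,t}$. By Theorem 1 i), serving $j$ is not optimal, so $\pi$ does not serve it.

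Lemma 1 therefore applies to $j$. It gives a saving of at least $G_j(\eta)Eh(\tau)-\varepsilon_m$, where

$$\varepsilon_m=E\sum_{t>T}\beta^{t-1}\delta_j(d_j+A_{j,t}).$$

Neither $G_j(\eta)$ nor $\varepsilon_m$ depends on the remaining queues of the system. As $m\to\infty$, the binomial law tends to the Poisson law, so $G_j(\eta)\to G_j^r$. Also $T\to\infty$ almost surely, so $\varepsilon_m\to0$ by dominated convergence. Choose $m_0$ such that $G_j(\eta)-v>\varepsilon_m$ for $m\ge m_0$.

For i), exchange the service of $z$ at time 0 with that of $j$ at time $\tau$. Lemma 2 with $\bar U_z=v$ gives

$$Q_z-Q_j\ge(G_j(\eta)-v)\,Eh(\tau)-\varepsilon_m>0 .$$

For ii) we have $\tau=\infty$, so

$$Q_\emptyset-Q_j\ge\frac{G_j(\eta)}{1-\beta}-\varepsilon_m>\frac v{1-\beta}.\qquad■$$

## APPENDIX - C

*Proof of Lemma 6:* Define a policy $\pi'$ that leaves slot 0 unused. At later times it serves $k$ if its backlog in $k$ differs from that of $\pi_k$, and otherwise it repeats the decision of $\pi_k$.

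At time 1 the backlogs of $k$ under $(\pi',\pi_k)$ are $(a_{k,0},0)$. From $(1,0)$ at time $t$, they move to $(a_{k,t},0)$ if $\pi_k$ serves $k$, and to $(a_{k,t},a_{k,t})$ otherwise. Once equal, they stay equal. They can thus differ at time $t$ only if $a_{k,0}=\dots=a_{k,t-1}=1$. Since $\delta_k(1)=s/q$, the expected added cost in $k$ is at most

$$\sum_{t\ge1}\beta^{t-1}q^t\,\frac sq=\frac{s}{1-\beta q}.$$

The same description shows that $\pi'$ omits at most one service that $\pi_k$ gives to another queue, and only if $a_{k,0}=1$. One omitted service raises one backlog by at most one at each later time. With $j=e_p$, its cost is at most

$$\sum_{t\ge1}\beta^{t-1}\big(\delta_j(A_{j,t})+\sqrt m\big).$$

This variable is independent of $a_{k,0}$, and its mean $C$ is finite and does not depend on $q$. The expected added cost outside $k$ is therefore at most $qC$. Since $Q_\emptyset$ is at most the cost of $\pi'$, the lemma follows. ■

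## REFERENCES

[1] C. Buyukkoc, P. Varaiya, and J. Walrand, "The $c\mu$ rule revisited," *Adv. Appl. Probab.*, vol. 17, pp. 237–238, 1985.

[2] C. Lott and D. Teneketzis, "On the optimality of an index rule in multichannel allocation for single-hop mobile networks with multiple service classes," *Probab. Eng. Inform. Sci.*, vol. 14, no. 3, pp. 259–297, 2000.

[3] N. Ehsan and M. Liu, "On the optimality of an index policy for bandwidth allocation with delayed state observation and differentiated services," in *Proc. IEEE INFOCOM*, 2004.

[4] P. Whittle, "Restless bandits: activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[5] N. Ehsan and M. Liu, "Server allocation with delayed state observation: sufficient conditions for the optimality of an index policy," *IEEE Trans. Wireless Commun.*, 2009, doi:10.1109/TWC.2009.060290.

[6] J. Niño-Mora, "Markovian restless bandits and index policies: a review," *Mathematics*, vol. 11, art. 1639, 2023.

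[7] P. S. Ansell, K. D. Glazebrook, J. Niño-Mora, and M. O'Keeffe, "Whittle's index policy for a multi-class queueing system with convex holding costs," *Math. Methods Oper. Res.*, vol. 57, pp. 21–39, 2003.

[8] J. Niño-Mora, "Restless bandit marginal productivity indices, diminishing returns, and optimal control of make-to-order/make-to-stock M/G/1 queues," *Math. Oper. Res.*, vol. 31, no. 1, pp. 50–84, 2006.

[9] C. F. Bispo, "The single-server scheduling problem with convex costs," *Queueing Syst.*, vol. 73, no. 3, pp. 261–294, 2013.

[10] K. Gurushankar, Z. Li, M. Harchol-Balter, and A. Scheller-Wolf, "LookAhead: the optimal non-decreasing index policy for a time-varying holding cost problem," arXiv:2601.08960, 2026.

[11] J. S. Banks and R. K. Sundaram, "Switching costs and the Gittins index," *Econometrica*, vol. 62, no. 3, pp. 687–694, 1994.

[12] Y.-C. Akchen, S. A. Bozkurt, and C.-A. Lin, "Recommending services to congestion-averse customers: near-optimal and constant-factor approximation algorithms," arXiv:2609.30812, 2026.

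[13] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994, ch. 7.

[14] J. Gittins, K. Glazebrook, and R. Weber, *Multi-armed Bandit Allocation Indices*, 2nd ed. Wiley, 2011.

[15] P. C. Fishburn, "Intransitive indifference with unequal indifference intervals," *J. Math. Psychol.*, vol. 7, pp. 144–149, 1970.
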